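\documentclass[letterpaper,onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}
\newtheorem{definition}[theorem]{\bfseries Definition}
\newtheorem{assumption}[theorem]{\bfseries Assumption}
\newtheorem{remark}[theorem]{\bfseries Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf A Short Proof of the Performance Formula\\
in Stochastic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Demirel,
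Leong, Gupta and Quevedo. Their theorem expresses the optimal average
quadratic cost of a linear Gaussian plant whose sensor runs a steady-state
Kalman filter and a Gaussianity-preserving stochastic trigger with a finite
time-out, under standard controllability and observability conditions. We
split the history at the last transmission. The resulting identity gives
both the controller's conditional distribution of the error and, by a
count, the time spent at each age of information. A completion of squares
finishes the proof, with no Markov chain theory, ergodic theorem or imported
separation result. Under the same hypotheses, the optimal cost over $N$
steps differs from $N$ times the average cost by a bounded amount. This
remains true when the filter does not start in steady state.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a feedback loop is closed over a network, each packet consumes energy
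and bandwidth. Event-triggered control saves these resources by sending data
only when the receiver needs them. To tune such a scheme, a designer wants
formulas for the packets saved and for the performance lost.

{\AA}str\"om and Bernhardsson~\cite{AsB} obtained formulas of this kind for
first-order plants. General plants raise two difficulties. First, the
control input may affect what the controller learns. Molin and
Hirche~\cite{MoH} showed that certainty equivalence is optimal when the
scheduling decisions do not depend on the inputs. Second, silence carries
information, and under a deterministic threshold it makes the estimation
error non-Gaussian. Han \emph{et al.}~\cite{HMW} overcame this with a
randomized trigger, which was developed further in~\cite{WRH,WMS}.

Demirel, Leong, Gupta and Quevedo~\cite{DLGQ} combined these ideas and found
the optimal average cost in closed form~\cite[Theorem~17]{DLGQ}. Their proof
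shows that the time since the last transmission is a Markov chain, verifies
its ergodicity, computes its transition probabilities, solves a dynamic
program, and applies the ergodic theorem. Three further steps are referred
to arguments in other papers: separation~\cite{MoH}, optimality of the
remote estimator~\cite{WMS}, and conditional Gaussianity of the
error~\cite{WRH}.

Related stochastic triggers are compared with periodic sampling
in~\cite{BAA,YSC}, and are adapted to shared networks in~\cite{BAMH}, where
conditional densities are propagated by Bayes' rule. For scalar plants,
\cite{ZLMH} gives a recursion for the communication rate under deterministic
thresholds, \cite{EKEa} studies the role of symmetry in separation, and
\cite{EKEb} averages the cost over transmission intervals, by the ergodic
theorem, for state-independent schedules. The proof in~\cite{DLGQ} is the
only earlier one we know for the theorem considered here, and our comparison
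is with its arXiv version.

{\it Contributions.}
We prove \cite[Theorem~17]{DLGQ} under its original hypotheses, which are
recalled in Assumption~\ref{ass:steady} and Theorem~\ref{thm:main}.
\begin{itemize}
\item[1)] One factorization at the last transmission (Lemma~\ref{lem:last})
replaces the Markov chain lemmas. With the error recursion, it also supplies
all three steps that \cite{DLGQ} refers elsewhere.
\item[2)] The ergodic theorem is replaced by the observation that the
numbers of steps spent at the different ages add up to the horizon.
\item[3)] The shorter argument gives a bounded remainder in place of a
limit. It also covers every initial covariance
(Corollary~\ref{cor:transient}), although the transition probabilities then
vary with time.
\end{itemize}
The tools are known, and the contribution is the route through them.
Reweighting a Gaussian law by the probability of silence is the idea
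of~\cite{HMW,WRH}. Cancelling the input from the error is the idea
of~\cite{MoH}. The decomposition at the last renewal, and the identity
obtained by summing it, belong to renewal theory~\cite[Ch.~XIII]{Fel};
see also~\cite{ZLMH}. Innovations and completion of squares are textbook
methods~\cite{Ast}. We prove the filtering and Riccati facts that we need,
so no step relies on a cited control or estimation result.

{\it Outline.}
Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:main} states
the results. Section~\ref{sec:example} evaluates them for a scalar plant,
and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

{\it Control architecture.}
The setting is that of~\cite{DLGQ}. A sensor filters the plant output and
decides at each step whether to send its estimate to a remote controller. It
knows the model and the control policy, so it can reproduce the controller's
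computations.

{\it Process model.}
The plant has state $x_k\in\mathbb{R}^n$ and obeys
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
The vectors $x_0\sim\cN(\bar x_0,X_0)$, $w_k\sim\cN(0,W)$ and
$v_k\sim\cN(0,V)$, $k\ge0$, are mutually independent, with $X_0,W\succeq0$
and $V\succ0$. Gaussian laws may be singular throughout.

{\it Sensor, pre-processor, and scheduler.}
The sensor runs the Kalman filter
\begin{equation}\label{eq:filter}
\nu_k=y_k-C\hat x^s_{k|k-1},\qquad
\hat x^s_k=\hat x^s_{k|k-1}+K_k\nu_k,\qquad
\hat x^s_{k+1|k}=A\hat x^s_k+Bu_k,
\end{equation}
where $\hat x^s_{0|-1}=\bar x_0$, $P_0=X_0$, and
\begin{equation}\label{eq:cov}
\begin{aligned}
K_k&=P_kC^\top(CP_kC^\top+V)^{-1},&\qquad \Pi_k&=K_kCP_k,\\
F_k&=P_k-\Pi_k,& P_{k+1}&=AF_kA^\top+W .
\end{aligned}
\end{equation}
Write $\sigma_k=1$ if $\hat x^s_k$ is sent and $\sigma_k=0$ otherwise. The
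controller starts from $\hat x^c_{0|-1}=\bar x_0$ and computes
\begin{equation}\label{eq:remote}
\hat x^c_k=\sigma_k\hat x^s_k+(1-\sigma_k)\hat x^c_{k|k-1},\qquad
\hat x^c_{k+1|k}=A\hat x^c_k+Bu_k .
\end{equation}
We will prove that $\hat x^c_k$ is the controller's conditional mean of
$x_k$.

The \emph{age} is $\tau_k=(1-\sigma_k)(\tau_{k-1}+1)$, with $\tau_{-1}=0$.
Fix $\lambda>0$ and an integer time-out $1\le\T<\infty$. Let
$\zeta_0,\zeta_1,\dots$ be uniform on $(0,1)$, independent of one another,
of $x_0$ and of the noises. The scheduler is
\begin{equation}\label{eq:trigger}
\sigma_k=0\quad\Longleftrightarrow\quad
\tau_{k-1}<\T\ \text{ and }\
\zeta_k\le\exp\bigl(-\lambda\|\hat x^s_k-\hat x^c_{k|k-1}\|^2\bigr).
\end{equation}

{\it Controller design and performance criterion.}
A policy is admissible if each $u_k$ is a measurable function of
\[
\cI^c_k=\{\sigma_0,\dots,\sigma_k;\
\sigma_0\hat x^s_0,\dots,\sigma_k\hat x^s_k;\ u_0,\dots,u_{k-1}\}.
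\]
Given $Q,Q_f\succeq0$ and $R\succ0$, let $J_N^*$ be the infimum over
admissible policies of
\begin{equation}\label{eq:cost}
J_N=\E\Bigl[\|x_N\|^2_{Q_f}
+\sum_{k=0}^{N-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr)\Bigr],
\qquad \|x\|_Q^2\triangleq x^\top Qx .
\end{equation}

\section{Main Results}\label{sec:main}

We first remove the input from the errors and state the factorization. The
communication rate, the optimal controller and the average cost then follow
from it.

\begin{assumption}\label{ass:steady}
As in~\cite[Assumption~5]{DLGQ}, the filter is in steady state. That is,
$P_k$, $\Pi_k$ and $F_k$ have constant values $P_\infty$, $\Pi_\infty$ and
$F_\infty$. We assume this everywhere except in Lemma~\ref{lem:innov} and
Corollary~\ref{cor:transient}.
\end{assumption}

Put $\eta_k=K_k\nu_k$, $\tilde x_k=x_k-\hat x^s_k$ and
$e_k=\hat x^s_k-\hat x^c_k$, with $e_{-1}=0$. Let $\cH_k$ be the
$\sigma$-field generated by $(\nu_j,\zeta_j)$, $0\le j\le k$, and let
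$\cH_{-1}$ be trivial. The following property of the Kalman filter is
classical.

\begin{lemma}[Innovations]\label{lem:innov}
The vectors $\nu_k$ and $\tilde x_k$ do not depend on the policy. The
variables $\nu_0,\zeta_0,\nu_1,\zeta_1,\dots$ are mutually independent,
$\eta_k\sim\cN(0,\Pi_k)$, and $\tilde x_k\sim\cN(0,F_k)$ is independent of
$\cH_k$.
\end{lemma}

Subtracting \eqref{eq:remote} from \eqref{eq:filter} cancels the input:
\begin{equation}\label{eq:error}
\hat x^s_k-\hat x^c_{k|k-1}=Ae_{k-1}+\eta_k,\qquad
e_k=(1-\sigma_k)(Ae_{k-1}+\eta_k).
\end{equation}
Hence $e_k$, $\sigma_k$ and $\tau_k$ do not depend on the policy either. By
induction on $k$, these variables, both estimates, $\cI^c_k$ and $u_k$ are
$\cH_k$-measurable.

\begin{definition}[Weights and covariances]\label{def:weights}
Let $\Gamma_i$ be the covariance of the stacked vector
$(\epsilon_1,\dots,\epsilon_i)$, where $\epsilon_0=0$ and the vectors
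$\epsilon_j-A\epsilon_{j-1}$ are independent with law $\cN(0,\Pi_\infty)$.
Set $r_0=1$ and
\begin{equation}\label{eq:r}
r_i=\det(I+2\lambda\Gamma_i)^{-1/2}\quad(i\ge1),\qquad
\pi(i)=\frac{r_i}{r_0+\dots+r_\T}\quad(0\le i\le\T).
\end{equation}
Set $\Sigma_e(0)=0$ and
$\Sigma_e(i)=g\bigl(A\Sigma_e(i-1)A^\top+\Pi_\infty\bigr)$, where
\[
g(X)=X(I+2\lambda X)^{-1}
=\frac1{2\lambda}I-\frac1{4\lambda^2}\Bigl(X+\frac1{2\lambda}I\Bigr)^{-1}.
\]
Finally, let $P_\lambda=(p_{ij})_{0\le i,j\le\T}$ have entries
$p_{i,i+1}=r_{i+1}/r_i$ and $p_{i0}=1-r_{i+1}/r_i$ for $i<\T$, $p_{\T0}=1$,
and zeros elsewhere.
\end{definition}

Here $\Gamma_i$ is the matrix $\Sigma_\epsilon(i-1)$
of~\cite[Lemma~10]{DLGQ}, and $P_\lambda$ and $\Sigma_e(i)$ are the matrices
of~\cite[Lemmas~11 and~16]{DLGQ}. We introduce $P_\lambda$ only to state the
theorem in its original form.

\begin{lemma}[Last transmission]\label{lem:last}
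For $t\ge-1$, $0\le i\le\T$, $H\in\cH_t$ and every Borel set
$D\subseteq\mathbb{R}^n$,
\begin{equation}\label{eq:key}
\Prob(H,\ \tau_{t+i}=i,\ e_{t+i}\in D)
=\Prob(H,\ \tau_t=0)\;r_i\;\cN\bigl(0,\Sigma_e(i)\bigr)(D).
\end{equation}
Consequently, under every admissible policy, the conditional law of $e_k$
given $\cI^c_k$ is $\cN(0,\Sigma_e(\tau_k))$.
\end{lemma}

The next result is \cite[Theorem~12]{DLGQ}. It describes the communication
side of the trade-off and is not used in the computation of the cost.

\begin{theorem}[Communication rate]\label{thm:rate}
Under Assumption~\ref{ass:steady}, almost surely,
\[
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sigma_k
=\frac1{r_0+\dots+r_\T}=\pi(0).
\]
\end{theorem}

For $X\succeq0$, define the Riccati map
\[
\Phi(X)=A^\top XA+Q-A^\top XB(B^\top XB+R)^{-1}B^\top XA .
\]
For the horizon $N$, let $S_k=\Phi^{N-k}(Q_f)$ and
\[
G_k=B^\top S_{k+1}B+R,\qquad L_k=G_k^{-1}B^\top S_{k+1}A,\qquad
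M_k=L_k^\top G_kL_k .
\]
The finite-horizon solution, which is \cite[Theorem~14]{DLGQ}, reads as
follows.

\begin{theorem}[Optimal control law]\label{thm:control}
Under Assumption~\ref{ass:steady}, the policy
$u_k=-L_k\hat x^c_k=-L_k\E[x_k\mid\cI^c_k]$ is optimal. It is unique up to
null events, and
\begin{equation}\label{eq:finite}
J_N^*=\|\bar x_0\|^2_{S_0}+\Tr(S_0X_0)
+\sum_{k=0}^{N-1}\Bigl(\Tr(S_{k+1}W)+\Tr(F_kM_k)+\E\|e_k\|^2_{M_k}\Bigr).
\end{equation}
\end{theorem}

Parts (a) and (b) of the main theorem are a classical fact that does not
involve the scheduler, and \cite{DLGQ} quotes them from~\cite{Ast}. We state
that fact separately and include a short proof.

\begin{lemma}[Riccati convergence]\label{lem:riccati}
If $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable, then $\Phi$ has
exactly one positive semidefinite fixed point. This point is positive
definite, and $\Phi^j(X)$ converges to it geometrically for every
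$X\succeq0$.
\end{lemma}

\begin{theorem}[Infinite horizon control performance]\label{thm:main}
Let Assumption~\ref{ass:steady} hold, with $\lambda>0$ and $\T<\infty$. Let
$(A,B)$ and $(A,W^{1/2})$ be controllable, and let $(A,C)$ and $(A,Q^{1/2})$
be observable.
\begin{itemize}
\item[(a)] As the remaining horizon $N-k$ tends to infinity,
$S_k\to S_\infty$ and
\[
L_k\to L_\infty=(B^\top S_\infty B+R)^{-1}B^\top S_\infty A .
\]
\item[(b)] The matrices $S_\infty$ and $P_\infty$ are positive definite.
They are the unique positive semidefinite solutions of
\begin{align}
S&=A^\top SA+Q-A^\top SB(B^\top SB+R)^{-1}B^\top SA,\label{eq:areS}\\
P&=APA^\top+W-APC^\top(CPC^\top+V)^{-1}CPA^\top.\label{eq:areP}
\end{align}
\item[(c)] With $M_\infty=L_\infty^\top(B^\top S_\infty B+R)L_\infty$, put
\begin{equation}\label{eq:Jinf}
J_\infty=\Tr(S_\infty W)+\Tr(F_\infty M_\infty)
+\sum_{i=1}^{\T}\pi(i)\Tr\bigl(M_\infty\Sigma_e(i)\bigr).
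\end{equation}
Then $J_N^*=NJ_\infty+O(1)$ as $N\to\infty$, and in particular
$J_N^*/N\to J_\infty$. The vector $\pi$ is the unique probability vector
satisfying $\pi=\pi P_\lambda$.
\end{itemize}
\end{theorem}

\begin{remark}
The limit in (a) is written as $k\to\infty$ in~\cite{DLGQ}. Since the
recursion runs backwards from $S_N=Q_f$, it is the number of backward steps
that grows. In (c), $O(1)$ denotes a quantity bounded in $N$ when all other
data are fixed.
\end{remark}

\begin{corollary}[Arbitrary initial covariance]\label{cor:transient}
Keep the hypotheses of Theorem~\ref{thm:main} except
Assumption~\ref{ass:steady}, and let $X_0\succeq0$ be arbitrary. Then $P_k$,
$\Pi_k$ and $F_k$ converge. With $P_\infty$, $\Pi_\infty$ and $F_\infty$
denoting their limits, the conclusions of Theorems~\ref{thm:control}
and~\ref{thm:main} hold.
\end{corollary}

\section{Numerical Example}\label{sec:example}

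The following case can be evaluated by hand. Take $A=B=C=W=Q=1$,
$V=R=X_0=2$ and $\lambda=1/2$. Then $S_\infty=P_\infty=2$,
$\Pi_\infty=F_\infty=M_\infty=1$, and $\Gamma_i$ has entries $\min(j,l)$.
Definition~\ref{def:weights} gives
\[
(r_1,r_2,r_3)=\Bigl(\frac1{\sqrt2},\frac1{\sqrt5},\frac1{\sqrt{13}}\Bigr),
\qquad
\bigl(\Sigma_e(1),\Sigma_e(2),\Sigma_e(3)\bigr)
=\Bigl(\frac12,\frac35,\frac8{13}\Bigr).
\]
Theorems~\ref{thm:rate} and~\ref{thm:main} yield these values, rounded to
three decimals:
\[
\begin{array}{l|ccc}
\text{time-out }\T&1&2&3\\\hline
\text{communication rate }\pi(0)&0.586&0.464&0.411\\
\text{average cost }J_\infty&3.207&3.289&3.326
\end{array}
\]
Transmitting at every step would cost $3$. With $\T=2$, more than half of
the packets are saved and the cost rises by less than $10\%$.

\section{Conclusions and Discussions}\label{sec:conclusions}

Beyond classical filtering and linear-quadratic facts, the performance
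formula of~\cite{DLGQ} needs only the identity~\eqref{eq:key}. Its last
factor shows that silence leaves the error centered, which gives certainty
equivalence. Its first two factors show that the expected time spent at age
$i$ is proportional to $r_i$, up to a boundary term, which gives the average
cost. The argument uses a fixed scheduler and a channel that delivers every
packet. It does not address packet losses or the optimization of the
scheduler.

\section{Appendix: Proofs}

{\it Proof of Lemma~\ref{lem:innov}:}
The prediction error $z_k=x_k-\hat x^s_{k|k-1}$ satisfies
\[
z_0=x_0-\bar x_0,\qquad \nu_k=Cz_k+v_k,\qquad
\tilde x_k=z_k-K_k\nu_k,\qquad z_{k+1}=A\tilde x_k+w_k .
\]
These equations involve neither the inputs nor the $\zeta_j$. Suppose that
$z_k\sim\cN(0,P_k)$ is independent of $(\nu_0,\dots,\nu_{k-1})$, as it is
for $k=0$. Then $(\nu_k,\tilde x_k)$ is centered Gaussian and independent of
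$(\nu_0,\dots,\nu_{k-1})$. Its two components are independent, because
$\E[\tilde x_k\nu_k^\top]=P_kC^\top-K_k(CP_kC^\top+V)=0$. The covariance of
$\eta_k$ is $K_k(CP_kC^\top+V)K_k^\top=\Pi_k$, so that of $\tilde x_k$ is
$P_k-\Pi_k=F_k$. Hence $z_{k+1}\sim\cN(0,P_{k+1})$ is independent of
$(\nu_0,\dots,\nu_k)$, which completes the induction.
\done

{\it Proof of Lemma~\ref{lem:last}:}
Let $\epsilon_0=0$, $\epsilon_j=A\epsilon_{j-1}+\eta_{t+j}$, and
\[
\cE_i=\bigl\{\zeta_{t+j}\le\exp(-\lambda\|\epsilon_j\|^2)
\text{ for }1\le j\le i\bigr\}.
\]
If $\tau_t=0$, then $e_t=0$ and no time-out occurs in the next $\T$ steps.
By \eqref{eq:error}, the vector tested at time $t+j$ is then $\epsilon_j$,
up to and including the next transmission. Therefore
\[
\{\tau_{t+i}=i\}=\{\tau_t=0\}\cap\cE_i,
\qquad\text{and $e_{t+i}=\epsilon_i$ on this event.}
\]
The pair $(\cE_i,\epsilon_i)$ is independent of $\cH_t$, so the left side of
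\eqref{eq:key} equals
$\Prob(H,\tau_t=0)\,\Prob(\cE_i,\epsilon_i\in D)$.

To evaluate the second factor, note that for every $X\succeq0$, in any
dimension,
\begin{equation}\label{eq:tilt}
\exp(-\lambda\|z\|^2)\,\cN(0,X)(dz)
=\det(I+2\lambda X)^{-1/2}\,\cN\bigl(0,g(X)\bigr)(dz).
\end{equation}
Indeed, an orthonormal eigenbasis of $X$ reduces this to one dimension.
There it is trivial for $X=0$, and for $X>0$ it follows by comparing
densities, since $1/g(X)=1/X+2\lambda$.

Integrating out the $\zeta_j$ and applying \eqref{eq:tilt} with
$X=\Gamma_i$ gives
$\Prob(\cE_i)=\E\exp(-\lambda\sum_{j=1}^i\|\epsilon_j\|^2)=r_i$.
Moreover, $\epsilon_i\sim\cN(0,\Sigma_e(i))$ given $\cE_i$. This is clear
for $i=0$. If it holds for $i-1$, then given $\cE_{i-1}$ the vector
$\epsilon_i$ has law $\cN(0,A\Sigma_e(i-1)A^\top+\Pi_\infty)$ and is
independent of $\zeta_{t+i}$. The last inequality in $\cE_i$ multiplies this
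law by $\exp(-\lambda\|z\|^2)$, so \eqref{eq:tilt} gives the claim for $i$.
This proves \eqref{eq:key}.

Finally, fix $i\le\min(\T,k+1)$ and put $t=k-i$. On $\{\tau_k=i\}$ no packet
has arrived since time $t$, so there $\cI^c_k$ is a fixed function of
$\cI^c_t$ (a constant if $t=-1$). Thus every event $H'$ determined by
$\cI^c_k$ agrees on $\{\tau_k=i\}$ with some $H\in\cH_t$. By \eqref{eq:key},
used for $D$ and for $\mathbb{R}^n$,
\[
\Prob(H',\ \tau_k=i,\ e_k\in D)
=\Prob(H',\ \tau_k=i)\,\cN\bigl(0,\Sigma_e(i)\bigr)(D).
\]
Since $\tau_k$ is a function of $\cI^c_k$, summing over $i$ gives the stated
conditional law.
\done

{\it Proof of Theorem~\ref{thm:rate}:}
Let $-1=t_0<t_1<\cdots$ be the times of age zero. In \eqref{eq:key}, take
$D=\mathbb{R}^n$ and let $H$ prescribe the values of $t_0,\dots,t_l$, the
last being $t$. This gives
$\Prob(t_{l+1}-t_l>i\mid t_0,\dots,t_l)=r_i$ for $0\le i\le\T$. The gaps are
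at most $\T+1$, so they are i.i.d.\ with mean $r_0+\dots+r_\T$. By the
strong law of large numbers, $t_l/l$ tends to this mean, and the frequency
of transmissions tends to its reciprocal.
\done

{\it Proof of Theorem~\ref{thm:control}:}
Since $R\succ0$, a policy of finite cost has square-integrable inputs and
states. So does the proposed policy, by induction using
$\hat x^c_k=x_k-e_k-\tilde x_k$. We may therefore restrict attention to such
policies. For them, Lemmas~\ref{lem:innov} and~\ref{lem:last} give
$\E[x_k\mid\cI^c_k]=\hat x^c_k$.

Completing the square in $u$ gives
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|^2_{S_{k+1}}
=\|x\|^2_{S_k}+\|u+L_kx\|^2_{G_k}.
\end{equation}
Evaluate this at $(x_k,u_k)$, take expectations and sum over $k$. As $w_k$
is centered and independent of $(x_k,u_k)$, the sum telescopes to
\[
J_N=\E\|x_0\|^2_{S_0}
+\sum_{k=0}^{N-1}\Bigl(\Tr(S_{k+1}W)+\E\|u_k+L_kx_k\|^2_{G_k}\Bigr).
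\]
Write $u_k+L_kx_k=(u_k+L_k\hat x^c_k)+L_ke_k+L_k\tilde x_k$. The first two
terms are uncorrelated, because the first is a function of $\cI^c_k$ and
$\E[e_k\mid\cI^c_k]=0$. Both are $\cH_k$-measurable, while the third is
centered and independent of $\cH_k$. Hence
\[
\E\|u_k+L_kx_k\|^2_{G_k}
=\E\|u_k+L_k\hat x^c_k\|^2_{G_k}+\E\|e_k\|^2_{M_k}+\Tr(F_kM_k).
\]
Only the first term depends on the policy. Since $G_k\succ0$, the cost is
minimal exactly when $u_k=-L_k\hat x^c_k$ almost surely for all $k$, and its
value is then \eqref{eq:finite}.
\done

{\it Proof of Lemma~\ref{lem:riccati}:}
We use the standard argument for monotone concave maps~\cite{Kra};
see~\cite{Bou} for related contraction properties of Riccati maps. Let
$\Psi=\Phi^n$. By \eqref{eq:square}, $x^\top\Psi(X)x$ is the least $n$-step
cost of the noise-free plant started at $x$, with terminal weight
$X\succeq0$. It is a minimum of nondecreasing affine functions of $X$, so
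$\Psi$ is monotone and concave. There are also constants $0<\alpha<\beta$
with
\[
\alpha I\preceq\Psi(X)\preceq\beta I\qquad\text{for all }X\succeq0 .
\]
For the upper bound, controllability provides inputs, linear in $x$, that
reach $x_n=0$. For the lower bound, take $X=0$. Zero cost forces zero inputs
and $Q^{1/2}A^jx=0$ for $0\le j<n$, so $x=0$ by observability.

Put $\rho=1-\alpha/\beta$. If $Y\succeq0$ and $X\succeq(1-s)Y$ with
$0\le s\le1$, then
\[
\Psi(X)\succeq(1-s)\Psi(Y)+s\Psi(0)\succeq(1-\rho s)\Psi(Y).
\]
Iterating from $s=1$ gives $\Psi^l(X)\succeq(1-\rho^l)\Psi^l(Y)$ for all
$X,Y\succeq0$. By symmetry, $\|\Psi^l(X)-\Psi^l(Y)\|\le\beta\rho^l$ in the
operator norm for $l\ge1$. The same bound thus holds for
$\|\Phi^j(X)-\Phi^{j'}(Y)\|$ whenever $j,j'\ge nl$. So all orbits of $\Phi$
converge geometrically to one limit, which is $\succeq\alpha I$. It is a
fixed point by continuity, and there can be no other.
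\done

{\it Proof of Theorem~\ref{thm:main}:}
For (a) and (b), apply Lemma~\ref{lem:riccati} to $(A,B,Q,R)$ and to
$(A^\top,C^\top,W,V)$. The Riccati map of the second quadruple is the map
$P_k\mapsto P_{k+1}$ of \eqref{eq:cov}.

For (c), let $a_k=\Prob(\tau_k=0)$ for $k\ge-1$, let $a_k=0$ for $k<-1$, and
put $c_N=a_0+\dots+a_{N-1}$. By \eqref{eq:key},
$\Prob(\tau_k=i)=r_ia_{k-i}$, both sides being zero if $i>k+1$. Shifting the
indices in $c_N$ by $i$ changes it by at most $\T$, so
\begin{equation}\label{eq:count}
\sum_{k=0}^{N-1}\Prob(\tau_k=i)=r_ic_N+O(1),\qquad 0\le i\le\T .
\end{equation}
The left sides add up to $N$. Hence $c_N=N/(r_0+\dots+r_\T)+O(1)$, and the
sum in \eqref{eq:count} equals $N\pi(i)+O(1)$.

By Lemma~\ref{lem:last},
$\E\|e_k\|^2_{M_k}=\sum_{i=1}^{\T}\Prob(\tau_k=i)\Tr(M_k\Sigma_e(i))$. By
Lemma~\ref{lem:riccati}, $S_0$ is bounded in $N$ and $S_{k+1}-S_\infty$
decays geometrically in $N-k$. So does $M_k-M_\infty$, since $M_k$ is a
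smooth function of $S_{k+1}$. Replacing these matrices by their limits
therefore changes \eqref{eq:finite} by $O(1)$:
\begin{equation}\label{eq:final}
J_N^*=N\Tr(S_\infty W)+N\Tr(F_\infty M_\infty)
+\sum_{i=1}^{\T}\Tr\bigl(M_\infty\Sigma_e(i)\bigr)
\sum_{k=0}^{N-1}\Prob(\tau_k=i)+O(1).
\end{equation}
By the count above, this is $NJ_\infty+O(1)$.

It remains to identify $\pi$. Columns $1,\dots,\T$ of the equation
$\mu=\mu P_\lambda$ say that $\mu(i)=\mu(0)r_i$. Column $0$ then holds
because $\sum_{i<\T}(r_i-r_{i+1})+r_\T=1$. Normalization gives $\mu=\pi$.
\done

{\it Proof of Corollary~\ref{cor:transient}:}
By Lemma~\ref{lem:riccati}, $P_k$, $\Pi_k$ and $F_k$ converge geometrically.
The $\eta_k$ are still independent. So the proof of Lemma~\ref{lem:last}
applies with $\Pi_{t+j}$ in place of $\Pi_\infty$ at step $j$. Writing
$k=t+i$, it gives \eqref{eq:key} with weights $r_{k,i}$ and covariances
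$\Sigma_{e,k}(i)$. In particular $\E[e_k\mid\cI^c_k]=0$, and the proof of
Theorem~\ref{thm:control} is unchanged.

The quantities $r_{k,i}$ and $\Sigma_{e,k}(i)$ are fixed smooth functions of
$\Pi_{k-i+1},\dots,\Pi_k$. Thus the differences $r_{k,i}-r_i$,
$\Sigma_{e,k}(i)-\Sigma_e(i)$ and $F_k-F_\infty$ are absolutely summable in
$k$. They add only $O(1)$ to \eqref{eq:count} and \eqref{eq:final}, so the
proof of Theorem~\ref{thm:main} goes through as well.
\done

\begin{thebibliography}{99}

\bibitem{AsB}
K.~J. {\AA}str\"om and B.~M. Bernhardsson, ``Comparison of Riemann and
Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. 41st
IEEE Conf. Decision and Control}, 2002, pp.~2011--2016.

\bibitem{MoH}
A.~Molin and S.~Hirche, ``On the optimality of certainty equivalence for
event-triggered control systems,'' \emph{IEEE Trans. Autom. Control},
vol.~58, no.~2, pp.~470--474, 2013.

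\bibitem{HMW}
D.~Han, Y.~Mo, J.~Wu, S.~Weerakkody, B.~Sinopoli, and L.~Shi, ``Stochastic
event-triggered sensor schedule for remote state estimation,'' \emph{IEEE
Trans. Autom. Control}, vol.~60, no.~10, pp.~2661--2675, 2015.

\bibitem{WRH}
J.~Wu, X.~Ren, D.~Han, D.~Shi, and L.~Shi, ``Finite-horizon
Gaussianity-preserving event-based sensor scheduling in Kalman filter
applications,'' \emph{Automatica}, vol.~72, pp.~100--107, 2016.

\bibitem{WMS}
S.~Weerakkody, Y.~Mo, B.~Sinopoli, D.~Han, and L.~Shi, ``Multi-sensor
scheduling for state estimation with event-based, stochastic triggers,''
\emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, pp.~2695--2701, 2016.

\bibitem{DLGQ}
B.~Demirel, A.~S. Leong, V.~Gupta, and D.~E. Quevedo, ``Trade-offs in
stochastic event-triggered control,'' arXiv:1708.02756, 2017. Journal
version: \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, 2019. Statement
numbers refer to the arXiv version.

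\bibitem{BAA}
F.~D. Brunner, D.~Antunes, and F.~Allg\"ower, ``Stochastic thresholds in
event-triggered control: A consistent policy for quadratic control,''
\emph{Automatica}, vol.~89, pp.~376--381, 2018.

\bibitem{YSC}
H.~Yu, J.~Shang, and T.~Chen, ``Stochastic event-based LQG control: An
analysis on strict consistency,'' \emph{Automatica}, vol.~138, 2022.

\bibitem{BAMH}
M.~Balaghiinaloo, D.~J. Antunes, M.~H. Mamduhi, and S.~Hirche,
``Decentralized LQ-consistent event-triggered control over a shared
contention-based network,'' \emph{IEEE Trans. Autom. Control}, vol.~67,
pp.~1430--1437, 2022.

\bibitem{ZLMH}
Z.~Zhang, Q.~Liu, M.~H. Mamduhi, and S.~Hirche, ``Average communication rate
for event-triggered stochastic control systems,'' arXiv:2301.05445, 2023.

\bibitem{EKEa}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``Separation is optimal for LQR
under intermittent feedback,'' arXiv:2603.27833, 2026.

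\bibitem{EKEb}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``When freshness is not enough:
Distribution-aware age of information for networked LQR control,''
arXiv:2606.04361, 2026.

\bibitem{Fel}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\bibitem{Ast}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}.
Dover, 2006.

\bibitem{Kra}
M.~A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}.
Noordhoff, 1964.

\bibitem{Bou}
P.~Bougerol, ``Kalman filtering with random coefficients and contractions,''
\emph{SIAM J. Control Optim.}, vol.~31, no.~4, pp.~942--959, 1993.

\end{thebibliography}
\end{document}
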